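# Dimension Bounds and Fractal Examples for the Optimal Locations of Single Minimax Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For unconstrained minimax location problems in a Hilbert space, Wanka and Wilfer express the optimal location as a convex combination of the $n$ given points, with coefficients read off from the dual solution. We measure how far such a formula can be extended by the Hausdorff dimension of the set of all locations that are optimal for some choice of the costs. For a strictly convex $C^\infty$ norm on $\mathbb R^d$, $d\ge3$, three points can produce a set of dimension $d$, but never one of positive volume. For $p$-uniformly convex norms, $p>2$ and $n\ge3$, the largest possible dimension is $(n-1)p/2$. For three points in a closed subspace of $L^p$, $p>2$, without constraints, it is $2\max\{1,p(p-1)/(2p-1)\}$, which exceeds two exactly when $p>(3+\sqrt5)/2$.

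**Key words:** Minimax Location Problems, Set-up Costs, Conjugate Duality, Efficient Points, Uniform Convexity, Hausdorff Dimension.

## 1 Introduction

Wanka and Wilfer [15] developed a conjugate duality theory for minimax location problems with gauges. If all distances are measured by the norm of a space $X$, their problem reads

$$(P^S_{h,a})\qquad \inf_{x\in S}\max_{1\le i\le n}\{h_i(\|x-b_i\|)+a_i\}.$$

When $S=X$ is a Hilbert space, [15, Corollary 3.1] recovers the optimal location from the optimal value $v$ and the nonzero optimal dual vectors $\bar z_i$:

$$\bar x=\frac{\sum_i\mu_ib_i}{\sum_i\mu_i},\qquad \mu_i=\frac{\|\bar z_i\|}{h_i^{-1}(v-a_i)}.\tag{1}$$

The duality theory itself holds in every Fréchet space, so it is natural to ask whether other norms admit a comparable, possibly nonlinear, formula.

Let $E$ be the set of all optimal locations obtained by varying the functions $h_i$ and the set-up costs $a_i$, and put $m=n-1$. A formula that is locally Lipschitz in the $m$ ratios of the $\mu_i$, as (1) is, forces $\dim E\le m$, where $\dim$ denotes Hausdorff dimension. We show that the largest possible values of $\dim E$ are as follows, where $p>2$.

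| Space | Constraint | Range | Largest $\dim E$ |
|---|---|---|---|
| $\mathbb R^d$, strictly convex $C^\infty$ norm | none | $n\ge3$, $d\ge3$ | $d$ |
| $\mathbb R^d$, $p$-uniformly convex norm | none | $n\ge3$, $d\ge n+mp/2$ | $mp/2$ |
| $L^p$ | convex | $n\ge2$ | $mp/2$ |
| closed subspace of $L^p$ | none | $n=3$ | $2\max\{1,\frac{p(p-1)}{2p-1}\}$ |

For instance, the triangle described by (1) can become a set of dimension $24/7$ in a subspace of $L^4$, and no larger dimension occurs there. For smaller $d$ in the second row and for $n\ge4$ in the last row, our upper and lower bounds do not coincide. In the latter case we obtain the exact value after removing a null set of coefficients $\mu$.

Earlier work mostly asks whether optimal locations lie in the convex hull of the given points. For Chebyshev centers in dimension at least three, this property characterizes inner product spaces, by the theorem of Klee [12] and Garkavi [9]. A recent result for Fermat–Torricelli points is [8]. Such theorems exclude the convex combination (1), but leave room for other formulas. The set $E$ is the set of efficient points studied by Durier and Michelot [6]. For smooth strongly convex objectives, efficient sets are smooth images of a simplex [10]. Pathological solution paths in smooth convex optimization are constructed in [4], and the exponent $2/p$ is familiar from the continuity of metric projections [3]. We know of no earlier location problem with a strictly convex norm and $\dim E>n-1$.

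Section 2 fixes the notation and gives the implicit form of (1) that remains valid outside Hilbert spaces. Section 3 treats general norms, and Section 4 treats $L^p$. Each of these two sections begins with upper bounds and ends with unconstrained examples.

## 2 Preliminaries

### 2.1 Elements of convexity and dimension theory

Throughout, $X$ is a real, reflexive, strictly convex Banach space. The set $S\subseteq X$ is non-empty, closed and convex, and $b_1,\dots,b_n\in X$ are distinct, with $n\ge2$. The norm is *$p$-uniformly convex* if, for some $c>0$,

$$\Big\|\frac{x+x'}2\Big\|^p+c\|x-x'\|^p\le\frac{\|x\|^p+\|x'\|^p}2\qquad\forall x,x'\in X.$$

For $1<p<\infty$, the space $L^p$ is $\max\{p,2\}$-uniformly convex (see [2]).

We write $|\cdot|$ for the Euclidean norm, $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$ and $\Delta=\{\mu\in\mathbb R^n_+:\sum\mu_i=1\}$. The letters $c,C$ denote positive constants whose values may change.

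We use the following standard facts (see [7]).

- The dimension of a countable union is the supremum of the dimensions.
- A set that can be covered by $O(\delta^{-D})$ balls of radius $\delta$, for all small $\delta$, has dimension at most $D$.
- An $\alpha$-Hölder map multiplies dimension by at most $1/\alpha$.
- A subset of $\mathbb R^d$ has dimension at least $D$ if it carries a probability measure giving mass $O(2^{-jD})$ to every dyadic cube of side $2^{-j}$.

**Lemma 2.1.** *Let $Q\subset\mathbb R^m$ be a cube, $l\ge1$ and $0<\alpha<1$. There is an $\alpha$-Hölder map $f:Q\to\mathbb R^l$ whose graph has dimension at least $\min\{m/\alpha,\ m+l(1-\alpha)\}$.*

**Proof.** Almost surely, fractional Brownian motion $\mathbb R^m\to\mathbb R^l$ of index $H\in(0,1)$ is locally Hölder of every order below $H$, and its graph over a given cube has dimension $\min\{m/H,m+l(1-H)\}$ (see [1, Chapter 8]). Take indices $H_k\downarrow\alpha$ and smooth cut-off functions with disjoint supports in $Q$, each equal to one on some cube. Multiply a sample path of index $H_k$ by the $k$-th cut-off and scale the product to have $\alpha$-Hölder norm $2^{-k}$. The sum of these products has the required properties. □

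### 2.2 Recovering the optimal location from the dual solution

Let $a_i\ge0$ and let $h_i:\mathbb R_+\to\mathbb R_+$ be convex, continuous and strictly increasing. By reflexivity and strict convexity, $(P^S_{h,a})$ has exactly one optimal solution. The set of all these solutions, for fixed $S$ and $b_i$, is $E$. For a fixed exponent $p>1$ and $\mu\in\mathbb R^n_+\setminus\{0\}$ define

$$\Phi(\mu):=\operatorname*{argmin}_{x\in S}\sum_{i=1}^n\mu_i\|x-b_i\|^p .$$

**Theorem 2.1.** *(reconstruction) For $\bar x\in S$ the following are equivalent:*

*(i) $\bar x\in E$;*

*(ii) $\bar x=\Phi(\mu)$ for some $\mu\in\Delta$;*

*(iii) no point of $S$ is strictly closer than $\bar x$ to every $b_i$.*

**Proof.** Let $\bar x$ solve $(P^S_{h,a})$ with value $v$. If $\bar x=b_i$, then $\bar x=\Phi(e_i)$. Otherwise, [15, Theorem 3.2] provides a non-empty index set $R$, numbers $\lambda_i>0$ and optimal dual vectors $\bar z_i\in X^*$, $i\in R$, such that

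$$h_i(\|\bar x-b_i\|)+a_i=v,\qquad \|\bar z_i\|\in\lambda_i\partial h_i(\|\bar x-b_i\|),\qquad\langle\bar z_i,\bar x-b_i\rangle=\|\bar z_i\|\,\|\bar x-b_i\|,$$

and $\langle\sum_{i\in R}\bar z_i,x-\bar x\rangle\ge0$ for all $x\in S$. The second relation gives $\bar z_i\ne0$. Put

$$\mu_i=\frac{\|\bar z_i\|}{(h_i^{-1}(v-a_i))^{p-1}}\quad(i\in R),\qquad\mu_i=0\quad(i\notin R).\tag{2}$$

Then $p\bar z_i$ is a subgradient of $\mu_i\|\cdot-b_i\|^p$ at $\bar x$, so $\bar x=\Phi(\mu)$. Normalizing $\mu$ gives (ii).

Clearly (ii) implies (iii). If (iii) holds, then $\bar x$ is optimal for $h_i(t)=t$ and $a_i=\max_j\|\bar x-b_j\|-\|\bar x-b_i\|$. □

**Remark 2.1.** If $S=X$ is a Hilbert space and $p=2$, the equation $\bar x=\Phi(\mu)$ with (2) is formula (1). By (iii), the set $E$ is bounded and can only grow when points are added. Moreover, every $\bar x\in E\setminus\{b_1,\dots,b_n\}$ is optimal for $h_i(t)=t/\|\bar x-b_i\|$ and $a_i=0$. Hence our results also hold for linear problems without set-up costs in which only the weights vary.

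## 3 Dimension results for location problems with general norms

### 3.1 Upper bounds with and without geometric constraints

Our proof applies Minty's parametrization of monotone relations [14] to the coefficients and the distances.

**Theorem 3.1.** *(upper bounds) (a) If $X$ is $p$-uniformly convex, then $\dim E\le mp/2$.*

*(b) Let $S=X=\mathbb R^d$ and $n\le d$. Then $E$ has Lebesgue measure zero. If the norm is $p$-uniformly convex, then also $\dim E\le m+(d-m)(1-2/p)$.*

**Proof.** If the norm is only assumed strictly convex, take $p=2$. Put $r(x)=(\|x-b_i\|^p)_{i=1}^n$. Fix a closed ball containing all the sets $E-b_i$. Let $\psi(t)$ be the infimum of

$$\tfrac12(\|u\|^p+\|u'\|^p)-\big\|\tfrac12(u+u')\big\|^p$$

over all $u,u'$ in this ball with $\|u-u'\|\ge t$. In the $p$-uniformly convex case $\psi(t)\ge ct^p$. In finite dimensions, compactness gives $\psi(t)>0$ for $t>0$.

Let $\mu,\mu'\in\Delta$, $x=\Phi(\mu)$ and $x'=\Phi(\mu')$. Comparing $x$ and $x'$ with their midpoint yields

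$$\langle\mu,r(x')-r(x)\rangle\ge2\psi(\|x-x'\|),\qquad\langle\mu',r(x)-r(x')\rangle\ge2\psi(\|x-x'\|).\tag{3}$$

Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$ and put $\tau(\mu)=\pi(\mu-r(\Phi(\mu)))$. Expanding the square and using (3), we obtain

$$|\tau(\mu)-\tau(\mu')|^2\ge|\pi(r(x)-r(x'))|^2+8\psi(\|x-x'\|).$$

By (3), the vector $r(x)-r(x')$ has a non-negative and a non-positive coordinate. Thus $|\tau(\mu)-\tau(\mu')|\le\delta$ implies

$$\max_i|r_i(x)-r_i(x')|\le2\delta,\qquad\|x-x'\|\le\omega(\delta).\tag{4}$$

Here $\omega(\delta)\to0$ as $\delta\to0$, and we may take $\omega(\delta)=C\delta^{2/p}$ in the $p$-uniformly convex case. The set $\tau(\Delta)$ is bounded and lies in an $m$-dimensional space. Hence $E$ splits into $O(\delta^{-m})$ pieces on which (4) holds. This proves (a).

(b) For $x\in E$, zero is a convex combination of subgradients $g_i\in\partial r_i(x)$. By Carathéodory's theorem, we may assume that the combination has positive coefficients and uses affinely independent vectors $g_i$, $i\in I$. These vectors span a space of dimension $k=|I|-1$, and zero lies in the relative interior of their convex hull. If $\pi_x$ is the orthogonal projection onto this span, there is therefore an integer $L$ with

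$$|\pi_xu|\le L\max_{i\in I}\langle g_i,u\rangle\qquad\forall u\in\mathbb R^d.$$

It suffices to treat the set of all $x$ with given $I$ and $L$. Apply the first part of the proof to the points $b_i$, $i\in I$. It splits this set into $O(\delta^{-k})$ pieces. For $x,x'$ in one piece, (4) gives

$$\langle g_i,x'-x\rangle\le r_i(x')-r_i(x)\le2\delta\qquad(i\in I).$$

So each piece lies in a box with $k$ sides of length $O(\delta)$ and $d-k$ sides of length $O(\omega(\delta))$. The total volume of the boxes is $O(\omega(\delta)^{d-k})$, which tends to zero. If $\omega(\delta)=C\delta^{2/p}$, the boxes can be covered by $O(\delta^{-k-(d-k)(1-2/p)})$ balls of radius $\delta$. This exponent increases with $k$, and $k\le m$. □

### 3.2 Unconstrained location problems in finite dimensions

For two points and $S=X$, the set $E$ is a segment. For three or more points we use the following lifting.

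Let $N$ be a strictly convex norm on $\mathbb R^k$ and let $Y:\mathbb R^k\to\mathbb R^l$ be *homogeneous*, that is, $Y(t\xi)=tY(\xi)$ for all $t\in\mathbb R$. Suppose that a strictly convex norm on $\mathbb R^k\times\mathbb R^l$ satisfies

$$\|(\xi,y)\|\ge N(\xi)=\|(\xi,Y(\xi))\|\qquad\forall\xi,y.\tag{5}$$

Let $E_N$ be the set of optimal locations for points $c_1,\dots,c_n$ in $(\mathbb R^k,N)$, and put $b_i=(c_i,0)$. Theorem 2.1(iii) shows that

$$\xi\in E_N\ \text{ and }\ y=Y(\xi-c_i)\text{ for all }i\quad\Longrightarrow\quad(\xi,y)\in E.\tag{6}$$

Condition (5) prescribes a metric projection. The idea of constructing norms with prescribed metric projections appears in Brown [5]. We need a smooth version and a quantitative version.

**Lemma 3.1.** *If $N=|\cdot|$ and $Y$ is continuous and homogeneous, then (5) holds for a strictly convex norm that is $C^\infty$ away from the origin.*

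**Proof.** After rescaling $y$, we may assume $|Y(\xi)|\le|\xi|$. Choose homogeneous maps $Y_j$, smooth away from zero, with $Y_0=0$ and $|Y(\xi)-Y_j(\xi)|\le2^{-j}|\xi|$.

Let $\chi$ be smooth and convex, zero on $(-\infty,1]$, affine on $[2,\infty)$, and such that $\chi'>0$ on $(1,\infty)$. The function $\Theta(a,r)=r\chi(a/r)$, $r>0$, is convex, has bounded gradient and is linear for $a\ge2r$. Put

$$W_j(\xi,y)=\Theta\big(|y-Y_j(\xi)|^2,\ 4^{-j}|\xi|^2\big).$$

Each $W_j$ is even, non-negative and 2-homogeneous, and it vanishes on the graph of $Y$. The function $W_0$ extends smoothly to all $(\xi,y)\ne0$. By the chain rule and the convexity of $\Theta$, the second derivative in a direction $(\eta,\zeta)$ satisfies

$$D^2W_j[(\eta,\zeta)]\ge\rho_j|\zeta|^2-C_j|\eta|^2,\qquad\rho_j=\chi'\big(4^j|y-Y_j(\xi)|^2/|\xi|^2\big).$$

This holds on the cone $|y|\le3|\xi|$, and for $j=0$ everywhere, the origin excepted. If $y\ne Y(\xi)$, then $\rho_j>0$ for all large $j$. On the cone $|y|\ge2|\xi|$, the function $\rho_0$ is a positive constant.

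Let $\kappa\ge0$ be an even, 0-homogeneous function, smooth away from zero, which equals one for $|y|\le2|\xi|$ and zero for $|y|\ge3|\xi|$. Define

$$W=|\xi|^2+\varepsilon_0W_0+\kappa\sum_{j\ge1}\varepsilon_jW_j.$$

First choose $\varepsilon_0>0$ with $\varepsilon_0C_0\le\frac12$. The Hessian of the first two terms is then uniformly positive definite on $|y|\ge2|\xi|$. Next choose $\varepsilon_j>0$ so small that the series converges with all derivatives near the unit sphere and

$$D^2W[(\eta,\zeta)]\ge|\eta|^2+\rho(\xi,y)|\zeta|^2,$$

with $\rho\ge0$ everywhere and $\rho>0$ off the graph of $Y$.

A line with $\eta=0$ meets the graph at most once. So along every line, the second derivative of the $C^1$ function $W$ is positive except at one point at most. Thus $W$ is strictly convex, and $\sqrt W$ is the required norm. □

**Theorem 3.2.** *(full dimension) For every $d\ge3$ there are a strictly convex norm on $\mathbb R^d$, of class $C^\infty$ away from the origin, and three points such that $\dim E=d$ for $S=\mathbb R^d$.*

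**Proof.** We first construct a compact set $K$ of points $(s,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ which has dimension $d$ and on which each of the functions $s$, $t$ and $s+t$ is injective.

In the binary expansions of all $d$ coordinates, reserve the positions $4k^2+1,\dots,4k^2+4$ for $k\ge1$. Choose all other digits freely, and enumerate these free digits in one sequence $\sigma_1,\sigma_2,\dots$. Fill the $k$-th reserved block of every coordinate with $0,\sigma_k,0,0$. The resulting set $K\subset[0,1]^d$ is compact.

If the free digits are independent fair bits, a half-open dyadic cube of side $2^{-j}$ has probability at most $2^{-dj+O(\sqrt j)}$. Hence $\dim K=d$. The fractional parts of $2^{4k^2}s$ and $2^{4k^2}t$ lie in $\sigma_k/4+[0,\frac1{16}]$, and that of $2^{4k^2}(s+t)$ lies in $\sigma_k/2+[0,\frac18]$. So each of $s$, $t$ and $s+t$ determines every $\sigma_k$, and therefore the point of $K$.

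Now take $c_1=(1,0)$, $c_2=(0,1)$ and $c_3=0$ in the Euclidean plane, so that $E_N$ is their convex hull. The map

$$\xi(s,t)=\frac{(e^s,e^{-t})}{e^s+e^{-t}+1}$$

is a diffeomorphism onto the open triangle. The directions of $\xi-c_1$, $\xi-c_2$ and $\xi-c_3$ determine $t$, $s$ and $s+t$, respectively. Hence the six maps

$$(s,t,y)\mapsto\pm\frac{\xi-c_i}{|\xi-c_i|}$$

embed $K$ into the unit circle. Their images are disjoint, because for a vector $u$ in an image the signs of $(u_1,u_2,-u_1-u_2)$ identify the map. We can therefore define a continuous odd function on the union of the images by

$$Y\Big(\pm\frac{\xi-c_i}{|\xi-c_i|}\Big)=\pm\frac{y}{|\xi-c_i|}.$$

Extend it continuously to the circle, take the odd part, and extend homogeneously. For the norm of Lemma 3.1, implication (6) gives $(\xi(s,t),y)\in E$ for all $(s,t,y)\in K$. Thus $E$ contains a diffeomorphic image of $K$. □

**Remark 3.1.** For these three points, a locally Lipschitz formula for the optimal location needs at least $d$ real arguments, however they are obtained from the costs and the dual solution. By Theorem 3.1(b), full dimension cannot be improved to positive volume.

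**Lemma 3.2.** *Let $p>2$ and let $N$ be a norm on $\mathbb R^k$, differentiable away from zero, such that $N^2-|\cdot|^2$ is convex. Let $Y$ be homogeneous and $2/p$-Hölder on $\Sigma=\{N=1\}$. Then (5) holds for a $p$-uniformly convex norm.*

**Proof.** For $u\in\Sigma$ write $\theta_u(\xi)=\langle\nabla N(u),\xi\rangle$. For a small $\varepsilon>0$ define

$$N_u(\xi,y)^p=\big(\theta_u(\xi)^2+\varepsilon|\xi-\theta_u(\xi)u|^2\big)^{p/2}+\varepsilon|y-\theta_u(\xi)Y(u)|^p,$$

and let $\|\cdot\|=\sup_{u\in\Sigma}N_u$.

The norms $N_u$ are equivalent to the Euclidean norm, uniformly in $u$. Each $N_u^p$ is a sum of $p$-th powers of two Euclidean seminorms, so it satisfies Clarkson's inequality

$$N_u\Big(\frac{x+x'}2\Big)^p+N_u\Big(\frac{x-x'}2\Big)^p\le\frac{N_u(x)^p+N_u(x')^p}2.$$

It follows that $\|\cdot\|$ is $p$-uniformly convex. Also $\|(\xi,y)\|\ge\sup_u\theta_u(\xi)=N(\xi)$.

It remains to show that $N_u(u',Y(u'))\le1$ for $u,u'\in\Sigma$. Since $N_{-u}=N_u$, we may assume $\theta:=\theta_u(u')\ge0$. Put $\delta=|u-u'|$. The convexity of $N^2-|\cdot|^2$ gives $\theta\le1-\delta^2/2$. Moreover $1-\theta=\theta_u(u-u')\le C\delta$, so that $|u'-\theta u|\le C\delta$ and $|Y(u')-\theta Y(u)|\le C\delta^{2/p}$. For sufficiently small $\varepsilon$ we conclude

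$$N_u(u',Y(u'))^p\le(1-\delta^2/4)^{p/2}+\delta^2/4\le1.\qquad\square$$

**Theorem 3.3.** *(sharpness for uniformly convex norms) Let $p>2$ and $3\le n<d$. There are a $p$-uniformly convex norm on $\mathbb R^d$ and $n$ points such that, for $S=\mathbb R^d$,*

$$\dim E\ge\min\{mp/2,\ m+(d-n)(1-2/p)\}.$$

*In particular, $\dim E=mp/2$ if $d\ge n+mp/2$.*

**Proof.** On $\mathbb R^n$ take $N(\xi)^2=|\xi|^2+(\sum_j\xi_j^4)^{1/2}$ and $c_i=e_i$. Let $\xi(\mu)\in E_N$ minimize $\sum\mu_iN(\xi-e_i)^2$. By the implicit function theorem, $\xi(\mu)$ is smooth near $\mu^0=\mathbf 1/n$.

By symmetry, $\xi(\mu^0)=\theta\mathbf 1$, where $\theta$ minimizes $N(\theta\mathbf 1-e_1)^2$. We have $\theta\ne1/n$. Indeed, at $1/n$ the Euclidean term is stationary, while the derivative of the other term is a positive multiple of $(n-1)-(n-1)^3<0$. Consequently, the vectors $\theta\mathbf 1-e_i$ are linearly independent and none of them lies in $\mathbf 1^\perp$.

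Symmetry also gives $\nabla N^2(\theta\mathbf 1-e_i)=\alpha\mathbf 1-\gamma e_i$, and $\gamma\ne0$ because $\nabla N^2$ is injective. The Hessian $H$ of the objective at $\xi(\mu^0)$ commutes with permutations, so it preserves $\mathbf 1^\perp$. The derivative of $\xi$ along $\Delta$ at $\mu^0$ is therefore the isomorphism $\gamma H^{-1}$ of $\mathbf 1^\perp$.

It follows that on a small $m$-dimensional cube $Q\subset\Delta$ around $\mu^0$, the $2n$ maps

$$\mu\mapsto\pm u_i(\mu),\qquad u_i(\mu)=\frac{\xi(\mu)-e_i}{N(\xi(\mu)-e_i)},$$

are bi-Lipschitz and have disjoint images. Take $f:Q\to\mathbb R^{d-n}$ from Lemma 2.1 with exponent $2/p$, and set

$$Y(\pm u_i(\mu))=\pm\frac{f(\mu)}{N(\xi(\mu)-e_i)}.$$

This function is $2/p$-Hölder. Extend it coordinatewise to a $2/p$-Hölder function on $\Sigma$, take the odd part, and extend homogeneously. By Lemma 3.2 and (6), the set $E$ contains $\{(\xi(\mu),f(\mu)):\mu\in Q\}$, a bi-Lipschitz copy of the graph of $f$. The last assertion follows from Theorem 3.1(a). □

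**Remark 3.2.** For $n<d<n+mp/2$ we have not determined the exact maximum. In this range the bounds of Theorems 3.1 and 3.3 differ by at most $1-2/p$.

## 4 Dimension results for location problems in $L^p$

The norms of Section 3 were built for the purpose. We now turn to $X=L^p$ over a $\sigma$-finite measure space, with $p>2$ and $q=p/(p-1)$. Direct sums carry the $\ell^p$-sum of the norms, so they are again $L^p$ spaces.

Write $u^{\langle\alpha\rangle}=|u|^\alpha\operatorname{sgn}u$ and $Ju=u^{\langle p-1\rangle}$. We use the elementary fact that, for $\alpha>0$ and real $u\ne u'$,

$$c\,(|u|+|u'|)^{\alpha-1}\le\frac{u^{\langle\alpha\rangle}-u'^{\langle\alpha\rangle}}{u-u'}\le C\,(|u|+|u'|)^{\alpha-1}.\tag{7}$$

### 4.1 Location problems with convex constraints

We begin with a monotonicity estimate of a kind that is standard for the $p$-Laplace equation (see [13]).

**Lemma 4.1.** *For $\mu,\mu'$ in a compact subset of $(0,\infty)^n$ and every $i$,*

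$$\|\Phi(\mu)-\Phi(\mu')\|^p\le C|\mu-\mu'|^2,\qquad\|J(\Phi(\mu)-b_i)-J(\Phi(\mu')-b_i)\|_q\le C|\mu-\mu'|.$$

**Proof.** Put $x=\Phi(\mu)$ and $u_i=x-b_i$, define $x'$ and $u_i'$ likewise, and let $D_i=\int(|u_i|+|u_i'|)^{p-2}|x-x'|^2$. We use in turn (7), the optimality conditions at $x$ and $x'$, and the Cauchy–Schwarz inequality:

$$c\sum_iD_i\le\sum_i\mu_i\langle Ju_i-Ju_i',x-x'\rangle\le\sum_i(\mu_i'-\mu_i)\langle Ju_i',x-x'\rangle\le C|\mu-\mu'|\sum_iD_i^{1/2}.$$

Hence $D_i\le C|\mu-\mu'|^2$. Finally, $\|x-x'\|^p\le D_i$, while (7) and Hölder's inequality give $\|Ju_i-Ju_i'\|_q\le CD_i^{1/2}$. □

**Remark 4.1.** If $S=L^p$, the first two inequalities of this chain hold pointwise. They give $|x-x'|\le C|\mu-\mu'|\max_i|u_i'|$. So $\Phi$ is locally Lipschitz on every open face of $\Delta$, and $\dim E\le m$.

**Theorem 4.1.** *(sharpness for convex constraints) For $p>2$ and $n\ge2$ there are $n$ points and a compact convex set $S$ in an $L^p$ space with $\dim E=mp/2$.*

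**Proof.** Choose $g\in W^{1,2}(\mathbb R)$, supported in $[0,1]$, with $g(\omega)=\sqrt\omega/\log(1/\omega)$ on $(0,\frac12]$. For $t\in[0,\delta]^m$, with $\delta$ small, put

$$y(t)=\big(g(\cdot-t_k)^{\langle2/p\rangle}\big)_{k=1}^m\in L^p(\mathbb R)^m.$$

The vectors $y=y(t)$ and $y'=y(t')$ have equal norms, so $\langle Jy',y-y'\rangle\le0$. By (7),

$$\langle Jy,y-y'\rangle\le\langle Jy-Jy',y-y'\rangle\le C\sum_k\|g(\cdot-t_k)-g(\cdot-t_k')\|_2^2\le C|t-t'|^2.\tag{8}$$

In $\ell_p^m\oplus\mathbb R\oplus L^p(\mathbb R)^m$ take $b_k=(e_k,0,0)$ for $k\le m$ and $b_n=0$. Let $S$ be the closed convex hull of the points $x(t)=(t,1+|t|^2,\varepsilon y(t))$. With $\zeta=(1+|t|^2)^{p-1}$, put

$$\mu_k=\frac{t_k^{p-1}+2\zeta t_k}{t_k^{p-1}+(1-t_k)^{p-1}}\quad(k\le m),\qquad\mu_n=1-\sum_{k\le m}\mu_k.$$

For small $\delta$ we have $\mu\in\Delta$, and $\sum_i\mu_iJ(x(t)-b_i)=(-2\zeta t,\ \zeta,\ \varepsilon^{p-1}Jy(t))$. By (8), the pairing of this vector with $x(t')-x(t)$ is at least $(\zeta-C\varepsilon^p)|t-t'|^2$, which is non-negative for small $\varepsilon$. Thus $x(t)=\Phi(\mu)\in E$.

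With $s=\max_k|t_k-t_k'|>0$ we have

$$\|y(t)-y(t')\|^p\ge\int_0^sg^2\ge\frac{cs^2}{\log^2(1/s)}.$$

So the map $x(t)\mapsto t$ is Hölder of every order below $p/2$, and $\dim E\ge mp/2$. Theorem 3.1(a) gives equality. □

### 4.2 Location problems with affine constraints

Affine constraints include all unconstrained problems in closed subspaces of $L^p$. They lead to the exponent

$$\beta_p:=\min\{p,1+q\}\in(2,3),\qquad\frac p{\beta_p}=\max\Big\{1,\frac{p(p-1)}{2p-1}\Big\}.$$

From now on we normalize $\mu_n=1$ and regard $\Phi$ as a map on $(0,\infty)^m$. The improvement over Theorem 3.1 comes from weak duality. For affine $S$, a dual solution can be extrapolated linearly without losing feasibility.

**Lemma 4.2.** *Let $2<\beta<1+q$, and put*

$$G(s)=q(q-1)s^2+2-|1+s|^q-|1-s|^q,\qquad H(r)=\int_r^\infty G(s)s^{-1-\beta}\,ds.$$

*Then $|G(s)|\le Cs^2$, and $H$ is continuous and positive on $[0,\infty)$.*

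**Proof.** We have $G(s)=O(s^4)$ at zero and $G(s)\sim q(q-1)s^2$ at infinity. This gives the bound and the continuity. Further,

$$G''(s)=q(q-1)\big(2-|1+s|^{q-2}-|1-s|^{q-2}\big).$$

We integrate by parts twice, and then substitute $w\mapsto1/w$ on $|w|>1$:

$$\frac{\beta(\beta-1)}{q(q-1)}H(0)=\int_{\mathbb R}\frac{1-|w|^{q-2}}{|1-w|^{\beta-1}}\,dw=\int_{-1}^1\frac{(1-|w|^{2-q})(|w|^{\beta-3}-|w|^{q-2})}{|1-w|^{\beta-1}}\,dw.$$

The last integral is positive because $\beta-3<q-2$.

The function $G''$ is negative on $(0,1)$ by convexity. On $(1,\infty)$ it increases from $-\infty$ to a positive limit. Since $G(0)=G'(0)=0$, the function $G$ changes sign exactly once on $(0,\infty)$, from negative to positive. So $H$ first increases and then decreases strictly to zero. □

**Lemma 4.3.** *Let $S$ be affine, $2<\beta<\beta_p$ and $\varphi(\nu)=\Phi(\nu_1^{1-p},\dots,\nu_m^{1-p})$. For every closed axis-parallel cube $Q\subset(0,\infty)^m$,*

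$$\int_{Q\cap(Q-\eta)}\|\varphi(\nu+\eta)-\varphi(\nu)\|^p\,d\nu\le C|\eta|^\beta\qquad\forall\eta\in\mathbb R^m.$$

**Proof.** By changing one coordinate at a time, it suffices to vary only $t=\nu_j$ in the corresponding edge $T$ of $Q$. All constants below are uniform in the other coordinates. Put $\nu_n=1$ and

$$x=\varphi(\nu),\qquad z_i=\nu_i^{1-p}J(x-b_i),\qquad\text{so that}\qquad x-b_i=\nu_iz_i^{\langle q-1\rangle}.$$

*Step 1: the dual problem.* Let $\mathcal Y$ be the closed subspace of all $y\in(L^q)^n$ for which $\sum y_i$ annihilates $S-S$. On $\mathcal Y$, the functional $\ell(y)=\sum\langle y_i,x_0-b_i\rangle$ does not depend on the choice of $x_0\in S$. Optimality of $x$ gives $z(t)\in\mathcal Y$. By Young's inequality,

$$F(t):=\frac qp\sum_i\nu_i^{1-p}\|x-b_i\|^p\ \ge\ q\,\ell(y)-\sum_i\nu_i\|y_i\|_q^q\qquad\forall y\in\mathcal Y,\tag{9}$$

with equality for $y=z(t)$. By Lemma 4.1, $z$ is Lipschitz on a neighbourhood of $T$. Hence $F$ is convex there, with Lipschitz derivative $F'=-\|z_j\|_q^q$.

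Since $L^q$ is reflexive, $z$ is the integral of its derivative $\dot z\in\mathcal Y$, which exists almost everywhere. We choose versions for which $t\mapsto z_i(t,\omega)$ is absolutely continuous for almost every $\omega$. Then $\dot z_i=0$ almost everywhere on $\{z_i=0\}$. So we can write $\dot z_i=\gamma_iz_i$, with $\gamma_i=0$ on that set. The estimates of Steps 2 and 3 hold for almost every $t$.

*Step 2: a quadratic estimate.* Let $\delta_h$ denote the increment from $t$ to $t+h$. Since $\delta_hz\in\mathcal Y$,

$$0=\sum_i\langle\delta_hz_i,\delta_hx\rangle=\sum_i\nu_i\big\langle\delta_hz_i,\delta_h(z_i^{\langle q-1\rangle})\big\rangle+h\big\langle\delta_hz_j,z_j(t+h)^{\langle q-1\rangle}\big\rangle.$$

The integrands in the sum on the right are non-negative. After division by $h^2$, the last term tends to $-F''(t)/q$. Fatou's lemma yields

$$q(q-1)\sum_i\nu_i\int|z_i|^q\gamma_i^2\le F''(t)\le C.\tag{10}$$

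*Step 3: extrapolation.* Put $N_i(h)=\|z_i+h\dot z_i\|_q^q=\int|z_i|^q|1+h\gamma_i|^q$. For small $h>0$, apply (9) at $t\pm h$ with $y=z(t)\pm h\dot z(t)$ and add the two inequalities:

$$F(t+h)+F(t-h)-2F(t)\ge-\sum_i\nu_i\big[N_i(h)+N_i(-h)-2N_i(0)\big]-h\big[N_j(h)-N_j(-h)\big].$$

From $\big||1+s|^q-1-qs\big|\le Cs^2$ and (10) we get $N_j(h)-N_j(-h)=-2hF''(t)+O(h^2)$. Inserting the definition of $G$ and using (10) again, we obtain

$$\sum_i\nu_i\int|z_i|^qG(h\gamma_i)\le F(t+h)+F(t-h)-2F(t)-h^2F''(t)+Ch^3.$$

*Step 4: integration.* The terms involving $F$ add up to $\int_{-h}^h(h-|s|)(F''(t+s)-F''(t))\,ds$. Since $F''$ is bounded, $\int_T(F''(t+s)-F''(t))\,dt=O(|s|)$. Consequently,

$$\int_T\sum_i\nu_i\int|z_i|^qG(h\gamma_i)\,d\omega\,dt\le C\min\{h^3,h^2\}\qquad\forall h>0.$$

For $h$ bounded away from zero, this follows directly from (10) and $|G(s)|\le Cs^2$.

Multiply by $h^{-1-\beta}$ and integrate over $h>\varepsilon$. The same two bounds justify Fubini's theorem. Since $2<\beta<3$, we get

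$$\int_T\sum_i\nu_i\int|z_i|^q|\gamma_i|^\beta H(\varepsilon|\gamma_i|)\,d\omega\,dt\le C,$$

uniformly in $\varepsilon$. By Lemma 4.2 and Fatou's lemma,

$$\int_T\int|z_n|^q|\gamma_n|^\beta\,d\omega\,dt\le C.\tag{11}$$

For fixed $\omega$, the function $w=z_n^{\langle q/\beta\rangle}$ is continuous in $t$. Off its zero set it is locally absolutely continuous, with derivative $(q/\beta)\gamma_nw$. Its increments are therefore bounded by the corresponding integrals of $|\gamma_nw|$. Since $x-b_n=w^{\langle\beta/p\rangle}$ and $\beta<p$, we have pointwise

$$|\delta_hx|^p\le C|\delta_hw|^\beta\le Ch^{\beta-1}\int_t^{t+h}|z_n|^q|\gamma_n|^\beta\,ds.$$

Integrating over $\omega$ and $t$ and applying (11) completes the proof. □

To pass to dimensions we count the dyadic cubes with large oscillation, as is done for Sobolev maps in [11].

**Theorem 4.2.** *(upper bounds for affine constraints) Let $p>2$ and let $S\subseteq L^p$ be a closed affine subspace.*

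*(a) One has*

$$\dim E\le\max\Big\{\frac{mp}{\beta_p},\ \frac p2(m+2-\beta_p)\Big\}<\frac{mp}2.$$

*For $n\le3$ the maximum equals $mp/\beta_p$.*

*(b) For every $n$ there is a Lebesgue null set $Z$ with $\dim\Phi((0,\infty)^m\setminus Z)\le mp/\beta_p$.*

**Proof.** Take $\beta$, $\varphi$ and $Q$ as in Lemma 4.3. Let $\varphi_k$ be obtained by averaging $\varphi$ over each dyadic subcube of $Q$ of generation $k$. Lemma 4.1, Lemma 4.3 and Jensen's inequality give

$$\sup_Q\|\varphi-\varphi_k\|^p\le C2^{-2k},\qquad\int_Q\|\varphi-\varphi_k\|^p\le C2^{-\beta k}.\tag{12}$$

(a) Given a small $\delta>0$, let $L$ be the least integer with $2^{-2L}\le\delta^p$. Mark $Q$, and mark each cube of generation $k\in\{1,\dots,L\}$ on which $\|\varphi_k-\varphi_{k-1}\|>\delta$. By (12), the number of marked cubes of generation $k$ is at most

$$\min\{2^{km},\ C\delta^{-p}2^{k(m-\beta)}\}\le C\delta^{-D},\qquad D=\max\Big\{\frac{mp}\beta,\ \frac p2(m+2-\beta)\Big\}.$$

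For the inequality, use the first term if $2^k\le\delta^{-p/\beta}$. In the remaining range $\delta^{-p/\beta}\le2^k\le2\delta^{-p/2}$, the second term is monotone in $k$, so it suffices to check the two endpoints.

Every value $\varphi(\nu)$ lies within $(L+C)\delta$ of the average over the smallest marked cube containing $\nu$. Thus $\varphi(Q)$ is covered by $CL\delta^{-D}$ balls of radius $CL\delta$. Since $L=O(\log(1/\delta))$, it follows that $\dim\varphi(Q)\le D$.

Now let $\beta\uparrow\beta_p$ and cover $(0,\infty)^m$ by countably many cubes. The proper faces of $\Delta$ correspond to problems with fewer points, for which the bound is smaller. This proves the estimate. If $m\le2$, then $m<\beta_p$ and the first term of the maximum is the larger one.

(b) For $0<\beta'<\beta$, the sum $\sum_k2^{\beta'k}\|\varphi-\varphi_k\|^p$ is finite almost everywhere on $Q$, by (12). Consider the set where it is at most a given integer. For every $k$, the image of this set is covered by $2^{km}$ balls of radius $C2^{-\beta'k/p}$. So the image has dimension at most $mp/\beta'$. Take countable unions and let $\beta'\uparrow\beta_p$ along a sequence. □

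### 4.3 Unconstrained location problems in subspaces of $L^p$

The extremal example uses the profile $t^{\langle1/(p-1)\rangle}$, which is familiar as the derivative of a solution of the one-dimensional $p$-Poisson equation.

**Theorem 4.3.** *(sharpness for affine constraints) Let $p>2$ and $n\ge2$. There are $n$ points and a closed affine subspace $S$ in an $L^p$ space, and a non-empty open set $U\subset(0,\infty)^m$, such that*

$$\|\Phi(\mu)-\Phi(\mu')\|^p\ge c|\mu-\mu'|^{\beta_p}\qquad\forall\mu,\mu'\in U.\tag{13}$$

*Hence $\dim E\ge\dim\Phi(U\setminus Z)\ge mp/\beta_p$ for every null set $Z$. If $n\ge3$, one can take for $S$ a linear subspace of finite codimension that contains all the points, so that the problem is unconstrained in the Banach space $S$.*

**Proof.** Let $\sigma$ be the standard Gaussian measure on $\mathbb R^n$. Put $\kappa=\int|\omega_1|^q\,d\sigma$, and $By=\int y(\omega)\,\omega\,d\sigma(\omega)\in\mathbb R^n$ for $y\in L^p(\sigma)$. Let $\alpha\ge0$ and let $e$ be a unit vector. By rotational symmetry and Hölder's inequality, the solution of $By=\alpha e$ of least norm is

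$$y=\alpha\kappa^{-1}\langle e,\cdot\rangle^{\langle q-1\rangle},\qquad\|y\|^p=\alpha^p\kappa^{1-p}.\tag{14}$$

Let $n\ge3$ first. Write $w=(\xi,\eta)\in\ell_p^n\oplus\ell_p^m$, and put $c_i=(e_i,e_i)$ for $i\le m$ and $c_n=(e_n,-\mathbf 1)$. Define an affine map $A=(A_0,\dots,A_m)$ by

$$A_0w=\sum_{i=1}^n\xi_i-1,\qquad A_jw=\eta_j-\xi_j+\xi_n\quad(1\le j\le m).$$

Then $Ac_i=0$ for all $i$. For $\varepsilon>0$ take

$$S=\{(w,y):By=\varepsilon Aw\},\qquad b_i=(c_i,0)\in S.$$

A translation by $-b_1$ turns $S$ into a linear subspace of finite codimension containing the translated points. By (14), the first component $w(\mu)$ of $\Phi(\mu)$ minimizes

$$\sum_i\mu_i\|w-c_i\|^p+\varepsilon^p\kappa^{1-p}\Big(\sum_i\mu_i\Big)|Aw|^p.$$

This function is $C^2$. Its Hessian is positive definite, because no coordinate takes the same value at all $c_i$. So the minimizer is $C^1$ in $(\mu,\varepsilon^p)$, up to $\varepsilon=0$.

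For $\varepsilon=0$ the coordinates separate. We find

$$\xi_j=\vartheta\Big(\frac{\mu_j}{\sum_i\mu_i}\Big),\qquad\vartheta(a)=\frac{a^{q-1}}{a^{q-1}+(1-a)^{q-1}},$$

and

$$\mu_j(1-\eta_j)^{p-1}=(1+\eta_j)^{p-1}+\sum_{i\ne j,n}\mu_i\,\eta_j^{\langle p-1\rangle}.$$

At $\mu=\mathbf 1$ this gives $\eta=0$ and $\xi=\theta\mathbf 1$, where $\theta=(1+(n-1)^{q-1})^{-1}>1/n$. Therefore $Aw=(n\theta-1,0,\dots,0)\ne0$. Since $p>2$, differentiation at this point yields

$$\frac{\partial(A_jw)}{\partial\mu_k}=(q-1)\Big(\frac12-\frac n{n-1}\theta(1-\theta)\Big)\delta_{jk}\qquad(1\le j,k\le m).$$

The expression in large brackets is at least $\frac12-\frac38>0$. So the map $e(\mu)=Aw(\mu)/|Aw(\mu)|$ has an injective derivative at $\mu=\mathbf 1$. This remains true for a small $\varepsilon>0$, which we now fix.

For $n=2$, use the same definitions of $S$ and $b_i$ with $w\in\mathbb R$, $c_1=1$, $c_2=0$ and $Aw=(1,w)$. The points then lie outside $S$. At $\varepsilon=0$ we have $w=\vartheta(\mu_1/(1+\mu_1))$, so the same conclusion holds for $e$.

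In both cases, for $\mu,\mu'$ in a small neighbourhood $U$ of $\mathbf 1$, we have $|Aw(\mu)|\ge c$ and

$$c|\mu-\mu'|\le|e(\mu)-e(\mu')|\le C|w(\mu)-w(\mu')|.$$

This proves (13) if $\beta_p=p$.

For $\beta_p=1+q$, let $y,y'$ be the second components of $\Phi(\mu),\Phi(\mu')$, and let $\phi$ be the angle between $e(\mu)$ and $e(\mu')$. By (14), the functions $y$ and $y'$ have opposite signs on the wedge $V=\{\omega:\langle e(\mu),\omega\rangle>0>\langle e(\mu'),\omega\rangle\}$. In polar coordinates,

$$\|y-y'\|^p\ge c\int_V|\langle e(\mu),\omega\rangle|^q\,d\sigma\ge c\int_0^\phi\sin^qs\,ds\ge c|\mu-\mu'|^{1+q}.$$

So (13) holds in this case too. Finally, (13) says that the inverse of $\Phi|_U$ is Hölder of order $p/\beta_p$, which gives the dimension bound. □

Theorems 4.2 and 4.3 together determine the three-point case.

**Corollary 4.1.** *Let $p>2$. Among all unconstrained problems with three points in closed subspaces of $L^p$ spaces, the largest value of $\dim E$ is*

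$$2\max\Big\{1,\frac{p(p-1)}{2p-1}\Big\}.$$

*It exceeds the Hilbert space value $2$ if and only if $p>(3+\sqrt5)/2$.*

**Remark 4.2.** Theorem 4.2(b) is sharp for every $n\ge2$, and Theorem 4.2(a) is sharp for $n=2,3$. For $n\ge4$ we do not know whether a null set of coefficients can raise $\dim E$ above $mp/\beta_p$.
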